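\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\Z{{\mathbb Z}}
\def\L{{\mathcal L}}
\def\F{{\mathcal F}}

\begin{document}

\begin{center}
{\LARGE A short proof of the convergence of the integral\\[4pt] entropy estimator for linear processes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent Fortune and Sang obtained almost sure and $\L^2$ rates for the integral estimator of the Shannon entropy of a short memory linear process. We give a short, self-contained proof of their theorems. It replaces uniform convergence of the kernel density estimator by a bound on the increments of one martingale. The proof needs fewer assumptions and yields a faster rate.

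\vskip.2cm
\noindent {\bf Keywords}: kernel density estimator, linear process, martingale, Shannon entropy
\end{abstract}

\section{Introduction}

The Shannon entropy \cite{Shannon} of a probability density $f$ on the real line is
\[
S(f)=-\int f(x)\log f(x)\,dx,
\]
with $0\log 0=0$. An integral estimator of $S(f)$ substitutes a density estimate for $f$ and restricts the integral to a set on which that estimate is reliable. For independent observations, such estimators were studied by Dmitriev and Tarasenko \cite{DT}, Bouzebda and Elhattab \cite{BE}, and Chesneau, Navarro and Serea \cite{CNS}. The early literature is surveyed by Beirlant et al.\ \cite{Beirlant}.

Fortune and Sang \cite{FS} treated observations from a linear process
\begin{align}\label{lp}
X_i=\sum_{k=0}^\infty a_k\varepsilon_{i-k}.
\end{align}
Here $\{\varepsilon_j:j\in\Z\}$ is an independent, identically distributed sequence with mean zero, finite variance and density $f_\varepsilon$. The density $f$ of $X_i$ is estimated by
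\[
f_n(x)=\frac1n\sum_{i=1}^n K_{h_n}(x-X_i),\qquad K_h(x)=\frac1h K\Big(\frac xh\Big),
\]
where $h_n>0$ and $\int K=1$. The kernel $K$ may take negative values.

The only earlier proof of their theorems known to us is the original one. Its probabilistic content is the almost sure bound $\sup_{x}|f_n(x)-f(x)|=O((n^{-1}\log n)^{2/5})$, which is imported from Wu, Huang and Huang \cite[Theorem 2]{WHH}. That theorem controls $f_n$ at all points of the line simultaneously. It requires a H\"older kernel, and it involves dependence measures for the conditional densities and for their derivatives.

We avoid uniform convergence altogether. By the Cauchy--Schwarz inequality, the entropy error is controlled by the $\L^2(\R)$ norm of $f_n-f$. In that Hilbert space, $f_n-\E f_n$ is the final value of a martingale, and one bound on its increments gives both the almost sure rate and the mean square rate. No discretization, truncation of the innovations or maximal inequality is needed. Beyond elementary measure theory, we use only the ergodic theorem, reverse martingale convergence and Kolmogorov's zero--one law.

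The individual devices are not new. Passing from an integrated density error to an entropy error is natural for plug-in estimators; compare \cite{CNS}. Smoothing the kernel by conditioning on the past, and then projecting on one innovation at a time, is the method of Wu and Mielniczuk \cite{WM} and of \cite{WHH}. Replacing an innovation by an independent copy is the coupling of Wu \cite{Wu}. The martingale inequality that we use is a Hilbert space variant of one of Bercu and Touati \cite{BT}, and we prove it in full.

We write $\|g\|$ and $\langle g,g'\rangle$ for the norm and inner product of $\L^2(\R)$, and $\|Z\|_2=(\E Z^2)^{1/2}$ for a real random variable $Z$. Conditional expectation given $\F_j=\sigma(\varepsilon_k:k\le j)$ is denoted by $\E_j$, and $\kappa=\int|K|$. For positive sequences, $b_n\gg c_n$ means $c_n/b_n\to0$, and $b_n\asymp c_n$ means that both ratios are eventually bounded. The letter $C$ stands for a finite nonrandom constant, independent of the indices $n,i,j$ and of the thresholds $\gamma_n$ introduced below. Its value may change from line to line, and we always take $n\ge2$.

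Our assumptions on the bandwidth, the kernel and the density are as follows.
\begin{description}
\item[B] $h_n\asymp(n^{-1}\log n)^{1/5}$.
\item[K] $K$ is bounded, has bounded support, and satisfies $\int uK(u)\,du=0$.
\item[D] $f_\varepsilon,f_\varepsilon',f_\varepsilon''\in\L^2(\R)$.
\end{description}
The derivatives in \textbf{D} may be classical or weak. In either case $f_\varepsilon$ and $f_\varepsilon'$ are indefinite integrals of their derivatives. All three conditions are among the hypotheses of \cite{FS}. That paper also assumes that $K$ is H\"older continuous and that $f_\varepsilon,f_\varepsilon',f_\varepsilon'',f''$ are bounded, which we do not need.

Section 2 states the results and Section 3 proves them. The martingale inequality is in the appendix.

\section{Main Results}

The process (\ref{lp}) has \textbf{short memory} if $\sum_k|a_k|<\infty$ and $\sum_k a_k\ne0$. Let $\gamma_n>0$ be any sequence tending to zero. The integral estimator is
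\[
S_n(f)=-\int_{A_n}f_n(x)\log f_n(x)\,dx,\qquad A_n=\{x\in\R:f_n(x)\ge\gamma_n\}.
\]
The error studied in \cite{FS}, and the rate that we obtain for it, are
\[
\Delta_n=S_n(f)-\int_{A_n}\big(-\log f(x)\big)f(x)\,dx,
\qquad
\rho_n=\Big(\frac{\log n}{n}\Big)^{2/5}\,\frac{\log(1/\gamma_n)}{\sqrt{\gamma_n}}.
\]

\begin{theorem}\label{thm1}
Suppose that the process (\ref{lp}) has short memory and that \textbf{B}, \textbf{K} and \textbf{D} hold. Then $\limsup_{n\to\infty}|\Delta_n|/\rho_n\le C$ almost surely. In particular,
\[
\lim_{n\to\infty}\Big(\frac{n\gamma_n^5}{\log n}\Big)^{2/5}|\Delta_n|=0\quad\text{almost surely}.
\]
\end{theorem}

\begin{corollary}\label{cor1}
Suppose in addition that $S(f)$ is finite and that $\rho_n\to0$. The latter holds whenever $\gamma_n\gg h_n$. Then $S_n(f)\to S(f)$ almost surely.
\end{corollary}

\begin{theorem}\label{thm2}
Under the assumptions of Theorem \ref{thm1}, $\|\Delta_n\|_2=O(\rho_n)$. In particular,
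\[
\lim_{n\to\infty}\Big(\frac{n\gamma_n^5}{\log n}\Big)^{2/5}\|\Delta_n\|_2=0.
\]
\end{theorem}

\begin{corollary}\label{cor2}
Under the assumptions of Corollary \ref{cor1}, $\E\big(S_n(f)-S(f)\big)^2\to0$.
\end{corollary}

\begin{remark}
These four statements contain those with the same numbers in \cite{FS}. The theorems there assume that $\gamma_n\gg h_n$ and that $S(f)$ is finite, and they conclude that the two displayed sequences are bounded. This amounts to the rate $(n^{-1}\log n)^{2/5}\gamma_n^{-2}$ in place of $\rho_n$.
\end{remark}

\begin{remark}
The mean square argument in \cite{FS} inserts the almost sure uniform bound into an $\L^2(\Omega)$ norm. This step calls for a moment estimate on the random constant in that bound. The question does not arise here, because we estimate the second moment directly.
\end{remark}

\section{Proofs}

The first lemma is deterministic.

\begin{lemma}\label{entropy}
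If $\gamma_n\le1/e$, then $|\Delta_n|\le C\gamma_n^{-1/2}\log(1/\gamma_n)\,\|f_n-f\|$.
\end{lemma}

\begin{proof}
For $u\ge\gamma_n$ and $v\ge0$,
\[
u\log u-v\log v=(u-v)\int_0^1\big[1+\log(tu+(1-t)v)\big]\,dt.
\]
Since $t\gamma_n\le tu+(1-t)v\le u+v$, the integral is at least $\log\gamma_n$ and at most $1+\log(u+v)\le2\sqrt{u+v}$. Also $\int_{A_n}f_n\le\int|f_n|\le\kappa$, so $A_n$ has Lebesgue measure at most $\kappa/\gamma_n$. By the Cauchy--Schwarz inequality,
\begin{align*}
|\Delta_n|&\le\int_{A_n}|f_n-f|\Big(\log(1/\gamma_n)+2\sqrt{f_n+f}\Big)\,dx\\
&\le\|f_n-f\|\Big(\sqrt{\kappa/\gamma_n}\,\log(1/\gamma_n)+2\sqrt{\kappa+1}\Big).\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{density}
Under the assumptions of Theorem \ref{thm1},
\[
\E\|f_n-f\|^2\le Ch_n^4
\qquad\text{and}\qquad
\limsup_{n\to\infty}h_n^{-2}\|f_n-f\|\le C\quad\text{almost surely}.
\]
\end{lemma}

\begin{proof}
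Let $a_m$ be the first nonzero coefficient. Passing to the innovations $a_m\varepsilon_{j-m}$ and the coefficients $a_{k+m}/a_m$, we may assume that $a_0=1$. Set $a_k=0$ for $k<0$, and write
\[
h=h_n,\qquad \xi_i=K_h(\cdot-X_i),\qquad Y_i=X_i-\varepsilon_i,\qquad q=K_h*f_\varepsilon.
\]
Since $Y_i$ is $\F_{i-1}$-measurable and $\varepsilon_i$ is independent of $\F_{i-1}$,
\begin{align}\label{cond}
f=\E f_\varepsilon(\cdot-Y_i),\qquad \E_{i-1}\xi_i=q(\cdot-Y_i).
\end{align}

\emph{The bias.} Taylor's formula and \textbf{K} give
\[
q(x)-f_\varepsilon(x)=h^2\int_\R\int_0^1u^2K(u)(1-t)f_\varepsilon''(x-thu)\,dt\,du.
\]
Translations preserve the norm, so (\ref{cond}) and Minkowski's inequality yield
\begin{align}\label{bias}
\|\E f_n-f\|\le\|q-f_\varepsilon\|\le Ch^2.
\end{align}

\emph{The increments.} We claim that, for all $i$ and $j$,
\begin{align}\label{inc}
\|\E_j\xi_i-\E_{j-1}\xi_i\|\le Ch^{-1/2}|a_{i-j}|\,(1+|\varepsilon_j|).
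\end{align}
For $j>i$ the left side vanishes. For $j=i$ the claim follows from $\|\xi_i\|=h^{-1/2}\|K\|$ and $a_0=1$. For $j<i$, let $\varepsilon'$ be a copy of $\varepsilon_j$ independent of all the innovations, and put $Y_i'=Y_i+a_{i-j}(\varepsilon'-\varepsilon_j)$. By (\ref{cond}),
\[
\E_j\xi_i-\E_{j-1}\xi_i=\E_j\big[q(\cdot-Y_i)-q(\cdot-Y_i')\big].
\]
Now $\|q(\cdot-y)-q(\cdot-y')\|\le\|q'\|\,|y-y'|$, and $\|q'\|=\|K_h*f_\varepsilon'\|\le\kappa\|f_\varepsilon'\|$. Thus the left side of (\ref{inc}) is at most $\kappa\|f_\varepsilon'\|\,|a_{i-j}|\,(|\varepsilon_j|+\E|\varepsilon'|)$. As the bandwidths are bounded, the claim follows.

\emph{The random error.} Define
\begin{gather*}
T=n(f_n-\E f_n)=\sum_{i=1}^n(\xi_i-\E\xi_i),\qquad D_j=\E_jT-\E_{j-1}T,\\
V=\sum_{j\le n}\big(\|D_j\|^2+\E_{j-1}\|D_j\|^2\big).
\end{gather*}
Sum (\ref{inc}) over $i$, square, and use $\sum_k|a_k|<\infty$ to get
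\[
\|D_j\|^2\le Ch^{-1}(1+\varepsilon_j^2)\sum_{i=1}^n|a_{i-j}|.
\]
A bound of the same form holds for $\E_{j-1}\|D_j\|^2$, because $\E_{j-1}\varepsilon_j^2=\E\varepsilon_0^2<\infty$. Summing over $j$, we obtain
\begin{align}\label{V}
V\le\frac Ch\sum_{i=1}^nU_i,\qquad\text{where}\quad U_i=\sum_{k=0}^\infty|a_k|(1+\varepsilon_{i-k}^2).
\end{align}
The sequence $\{U_i\}$ does not depend on $n$ or $h$. It is integrable, stationary and ergodic, so $n^{-1}\sum_{i=1}^nU_i\to\E U_0$ almost surely.

Since $\|T\|\le2nh^{-1/2}\|K\|$, Lemma \ref{mart} of the appendix applies. Its first assertion, with (\ref{V}) and \textbf{B}, gives
\begin{align}\label{ms}
\E\|f_n-\E f_n\|^2=\frac{\E V}{2n^2}\le\frac{C}{nh}\le Ch^4.
\end{align}
Its second assertion, applied to $h^3T$, and Markov's inequality give
\[
\P\big(h^3\|T\|>2h^6V+2\log n\big)\le e\,n^{-2}.
\]
By the Borel--Cantelli lemma, (\ref{V}) and \textbf{B}, almost surely for all large $n$,
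\begin{align}\label{as}
\|f_n-\E f_n\|\le\frac{2h^3V}{n}+\frac{2\log n}{nh^3}\le Ch^2\Big(1+\frac1n\sum_{i=1}^nU_i\Big).
\end{align}
The lemma follows from (\ref{bias}), (\ref{ms}) and (\ref{as}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Since $h_n^2\asymp(n^{-1}\log n)^{2/5}$, the first assertion follows from Lemma \ref{entropy} and the almost sure bound in Lemma \ref{density}. The second then follows from
\begin{align}\label{compare}
\Big(\frac{n\gamma_n^5}{\log n}\Big)^{2/5}\rho_n=\gamma_n^{3/2}\log(1/\gamma_n),
\end{align}
which tends to zero.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
As $\rho_n=O(h_n^2/\gamma_n)$, the condition $\gamma_n\gg h_n$ does imply $\rho_n\to0$. Finiteness of $S(f)$ means that $f\log f$ is integrable, and
\begin{align}\label{rest}
|S_n(f)-S(f)|\le|\Delta_n|+R_n,\qquad R_n=\int_{A_n^c}|f\log f|\,dx.
\end{align}
By Theorem \ref{thm1}, it suffices to show that $R_n\to0$ on the almost sure event where $\|f_n-f\|\to0$. Fix $\delta>0$. Once $\gamma_n\le\delta$, we have $|f_n-f|>\delta$ on $A_n^c\cap\{f>2\delta\}$. This set therefore has measure at most $\delta^{-2}\|f_n-f\|^2$, which tends to zero. Hence
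\[
\limsup_{n\to\infty}R_n\le\int_{\{f\le2\delta\}}|f\log f|\,dx.
\]
By dominated convergence, the right side tends to zero with $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Combine Lemma \ref{entropy}, the mean square bound in Lemma \ref{density}, and (\ref{compare}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
We have seen that $R_n\to0$ almost surely, and $R_n\le\int|f\log f|<\infty$. Thus $\|R_n\|_2\to0$. Now use (\ref{rest}) and Theorem \ref{thm2}.
\end{proof}

\section{Appendix}

For real martingales, Bercu and Touati \cite[Lemma B.1]{BT} built an exponential supermartingale from the sum of the total and predictable quadratic variations. Rakhlin and Sridharan \cite[Theorem 1]{RS} proved a tail bound involving the same sum in smooth Banach spaces. The following variant is proved by working with a smooth function of the norm, in the manner of Pinelis \cite{Pinelis}. We claim no novelty for it.

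\begin{lemma}\label{mart}
Let $T$ be a bounded $\F_n$-measurable random element of $\L^2(\R)$ with $\E T=0$. Put
\[
D_j=\E_jT-\E_{j-1}T,\qquad v_j=\|D_j\|^2+\E_{j-1}\|D_j\|^2,\qquad V=\sum_{j\le n}v_j.
\]
Then $\E\|T\|^2=\frac12\E V$ and $\E\exp(\|T\|-2V)\le e$.
\end{lemma}

\begin{proof}
Let $M_j=\E_jT$. By reverse martingale convergence and the zero--one law, $\E M_m(x)^2\to0$ as $m\to-\infty$, for almost every $x$. Since $\E M_m(x)^2\le\E T(x)^2$, dominated convergence gives $\E\|M_m\|^2\to0$. The $D_j$ are orthogonal, so $\E\|T\|^2=\sum_{j\le n}\E\|D_j\|^2=\frac12\E V$.

Next put $\varphi_j=(1+\|M_j\|^2)^{1/2}$ and $t_j=\langle M_{j-1},D_j\rangle/\varphi_{j-1}$. Then $\E_{j-1}t_j=0$, $|t_j|\le\|D_j\|$, and
\[
\varphi_j-\varphi_{j-1}\le\frac{\varphi_j^2-\varphi_{j-1}^2}{2\varphi_{j-1}}
=t_j+\frac{\|D_j\|^2}{2\varphi_{j-1}}\le t_j-t_j^2+2\|D_j\|^2.
\]
For real $t$ we have $e^{t-t^2}\le(1-t+t^2)^{-1}\le1+t+t^2$. Therefore
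\[
\E_{j-1}\exp\big(\varphi_j-\varphi_{j-1}-2\|D_j\|^2\big)\le1+\E_{j-1}\|D_j\|^2\le\exp\big(2\E_{j-1}\|D_j\|^2\big),
\]
that is, $\E_{j-1}e^{\varphi_j-2v_j}\le e^{\varphi_{j-1}}$. Applying this for $j=n,n-1,\dots,m+1$ gives
\[
\E\exp(\|T\|-2V)\le\E\exp\Big(\varphi_n-2\sum_{m<j\le n}v_j\Big)\le\E e^{\varphi_m}.
\]
The $\varphi_m$ are uniformly bounded and tend to $1$ in probability as $m\to-\infty$. So the right side tends to $e$.
\end{proof}

\end{document}
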